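# The Minimax Risk of Generalized TD Learning

Claude

*Autonomous unpublished manuscript*

**Abstract**

Ueno, Maeda, Kawanabe and Ishii (2011) found the estimating function that minimizes the asymptotic variance in model-free policy evaluation. Its weight depends on the unknown dynamics. Their asymptotics hold the environment and the dimension fixed, and so assign no cost to learning this weight. We determine the cost. Suppose that the value function has $m$ linear parameters, that the weight lies in the span of $k$ known functions, and that $T$ independent transitions are observed. We measure the Bellman error in units of the noise of the temporal difference (TD) error, so that the classical bound is $m/T$. For Gaussian transitions with $k\asymp m\to\infty$ and $m=o(T)$, we prove that the minimax risk over all estimators is

$$(1+o(1))\,\frac{m+\sqrt{m(k-m)}}{T}.$$

When $m$ is proportional to $T$, we find the exact minimax risk among estimators that do not depend on the parametrization. One estimator, which has no tuning parameter, attains both values. We also show that the minimax rate of the ordinary mean squared Bellman error is $\sqrt{mk}/T$. The upper bound for this rate is non-asymptotic, and allows state-dependent sub-Gaussian noise and a misspecified value function. It improves on the rate $k/T$ of existing Bellman residual methods. None of the bounds involves a condition number.

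**Keywords:** policy evaluation, TD learning, estimating function, minimax risk, random matrix theory

## 1. Introduction

Model-free policy evaluation estimates a value function without estimating the environment. Ueno et al. (2011) put this task on a statistical basis. They showed that every martingale estimating function is a weighted sum of TD errors, and they identified the best weight: the expected gradient of the TD error, divided by its conditional variance. Their generalized least squares TD algorithm (gLSTD) learns this weight by regression and then solves the estimating equation.

The best weight is itself a partial model of the environment. It predicts every feature one step ahead, so it has $mk$ coefficients where the value function has $m$. Classical asymptotics conceal this difference, because a fixed weight is eventually learned exactly. They leave open how much of the optimal accuracy remains once the weight has been paid for.

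Two answers suggest themselves. The classical theory gives a risk of $m/T$, as if the weight were free. Finite-sample analyses of methods that learn the Bellman backup give $k/T$ (Chen and Jiang, 2019; Dikkala et al., 2020). We show that the answer is the geometric mean of the two, and we find the leading constant in the Gaussian case. Our results are the following.

(a) We obtain the exact minimax risk for Gaussian transitions (Theorem 3). Learning the weight adds $\sqrt{m(k-m)}/T$ to the classical bound. For example, a dictionary that is 25% larger than necessary raises the minimax risk by 50%.

(b) The usual implementation of gLSTD has worst-case risk of order at least $k/T$ (Lemma 2). Subtracting a data-determined multiple of the residual gradient from its weight attains the optimal constant (Algorithm 1).

(c) For general noise and a possibly misspecified value function, we prove a finite-sample oracle inequality for the Bellman error with remainder of order $\sqrt{mk}/T$ (Theorem 8). No estimator has a better rate (Theorem 9).

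Section 2 defines the model and the risk, and Section 3 introduces the estimating functions. Section 4 derives the minimax risk. Section 5 presents the algorithms and treats general noise. Sections 6 and 7 discuss earlier work and the limits of the results. All proofs are in the appendices.

## 2. Markov Reward Processes

Consider a Markov reward process (MRP) with discount factor $\gamma\in(0,1)$ and features $\phi(s)\in\mathbb R^m$. We condition on sampled states $s_1,\dots,s_T$, which may repeat.

**Assumption 1** *From each $s_t$ we observe a next state $s_t'$ and a reward $r_t$. The $T$ pairs $(s_t',r_t)$ are independent.*

Put $y_t=\phi(s_t)-\gamma\phi(s_t')$ and $p=m+1$. Let $N$ be the $T\times p$ matrix with rows $(y_t^\top,-r_t)$. With $b(\theta)=(\theta^\top,1)^\top$, the vector of TD errors is

$$\varepsilon(\theta)=Nb(\theta).$$

Let $M=\mathbb EN$, and let $\Omega$ be the average of the covariance matrices of the rows of $N$. The mean squared Bellman error and the noise level are

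$$\mathcal B(\theta)=\frac1T\|Mb(\theta)\|^2,\qquad \sigma^2(\theta)=b(\theta)^\top\Omega\, b(\theta).$$

**Assumption 2** *The columns of $M$ lie in a known subspace of $\mathbb R^T$ of dimension $k\ge m$. We write $P$ for the orthogonal projection onto this subspace.*

The subspace is spanned by the values of a dictionary of $k$ functions at the sampled states. On a finite state space the indicators of the states always form such a dictionary. The case $k=m$ includes Bellman-complete features.

**Assumption 3** *The value function is $\phi^\top\theta^*$ for some $\theta^*$. Hence $Mb(\theta^*)=0$.*

**Assumption 4** *The rows of $N-M$ have the common law $\mathcal N(0,\Omega)$, with $\Omega$ nonsingular.*

Let $\mathcal G$ be the set of all pairs $(M,\Omega)$ such that $PM=M$, $\Omega\succ0$ and $Mb(\theta^*)=0$ for some $\theta^*$. Both matrices are unknown, and we impose no bounds on them. An estimator is a measurable function of $N$.

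Every element of $\mathcal G$ comes from an MRP whose unsampled states form a copy of $\mathbb R^m$, with $\phi$ the identity there. From $s_t$, draw $(y_t,r_t)$ from the required law and move to $(\phi(s_t)-y_t)/\gamma$. Make each unsampled state absorbing, with reward $(1-\gamma)\phi^\top\theta^*$.

Our main loss is

$$\mathcal L(\theta)=\frac{\mathcal B(\theta)}{\sigma^2(\theta)}. \tag{1}$$

It is the information distance from the true environment to the nearest one in which the estimate is correct.

**Lemma 1** *For an element of $\mathcal G$, let $F$ be the law of $N$. Then*

$$\mathcal L(\theta)=\frac2T\min\{\mathrm{KL}(F'\,\|\,F):\ \mathbb E_{F'}\,\varepsilon(\theta)=0\},$$

*and the minimum is attained in $\mathcal G$.*

Appendix B contains the proof. Near $\theta^*$, the loss (1) agrees to second order with $(\theta-\theta^*)^\top Q(\theta-\theta^*)$, where

$$Q=\frac1{T\sigma^2(\theta^*)}\sum_t\mathbb Ey_t\,\mathbb Ey_t^\top$$

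is the information matrix of Ueno et al. (2011, Lemma 7). Their minimum variance $Q^{-1}/T$ therefore corresponds to a loss of $m/T$ in every environment.

## 3. Estimating Functions with a Learned Weight

A symmetric $T\times T$ matrix $K$ defines the estimating equation

$$\sum_{t=1}^Tw_t\,\varepsilon_t(\theta)=0,\qquad w_t=\sum_{i=1}^TK_{ti}\,y_i. \tag{2}$$

Its roots are the stationary points of $\varepsilon(\theta)^\top K\varepsilon(\theta)$. The choice $K=I$ gives the single-sample residual gradient method (Baird, 1995). Under Assumption 4 the optimal weight is proportional to $\mathbb Ey_t$, and estimating it by least squares gives $K=P$. This is gLSTD with the weight fitted on the whole sample, as in the experiments of Ueno et al. (2011).

**Lemma 2** *Let $k\to\infty$, with $1\le m\le k\le T$. There are elements of $\mathcal G$ on which, with probability tending to one, the gLSTD estimator satisfies*

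$$\min\left\{\mathcal L(\hat\theta),\ \frac{\mathcal B(\hat\theta)}{\sigma^2(\theta^*)}\right\}\ge\frac k{250\,T}.$$

This is also proved in Appendix B. We shall instead use the *normalized gLSTD* estimator

$$\hat\theta^{\rm N}=\arg\min_\theta\frac{\|P\varepsilon(\theta)\|^2}{\|\varepsilon(\theta)\|^2}. \tag{3}$$

It makes the predictable fraction of the TD error as small as possible. In econometrics it is known as limited information maximum likelihood (Anderson and Rubin, 1949).

For $T-k\ge p$, the minimizer exists and is unique almost surely. Indeed, $N$ has a density. Outside a proper algebraic subset, the ratio $\|PNb\|/\|Nb\|$ has a unique minimizing direction, and the last coordinate of that direction is nonzero.

We call an estimator *equivariant* if its fitted TD errors $\varepsilon(\hat\theta)$ are unchanged by every invertible affine reparametrization of $\theta$. Equivalently, $Nb(\hat\theta)$ is unchanged when $N$ is multiplied on the right by an invertible matrix with last row $(0,\dots,0,1)$. LSTD, gLSTD, the residual gradient solution and (3) are all equivariant.

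## 4. Minimax Risk

Throughout this section,

$$m\to\infty,\qquad \frac km\to\rho\in[1,\infty),\qquad \frac mT\to\alpha\in\Big[0,\frac1{1+\rho}\Big). \tag{4}$$

### 4.1 The Exact Bound

Define

$$\mathcal R(\rho,\alpha)=1+\sqrt{\frac{(\rho-1)(1-\alpha)}{1-\alpha\rho}}.$$

**Theorem 3** *Assume (4).*

*(a) Normalized gLSTD satisfies*

$$\lim\ \frac Tm\sup_{\mathcal G}\mathbb E\,\mathcal L(\hat\theta^{\rm N})=\mathcal R(\rho,\alpha).$$

*(b) Every sequence of equivariant estimators satisfies*

$$\liminf\ \frac Tm\sup_{\mathcal G}\mathbb E\,\mathcal L(\hat\theta)\ge\mathcal R(\rho,\alpha).$$

*(c) Every sequence of estimators satisfies the bound in (b) with $\alpha/(1+\alpha)$ in place of $\alpha$.*

*In particular, normalized gLSTD is asymptotically minimax among all estimators if $\alpha=0$ or $\rho=1$.*

In terms of the dimensions, the risk in (a) and (b) is asymptotic to

$$\frac1T\left(m+\sqrt{m(k-m)\,\frac{T-m}{T-k}}\right). \tag{5}$$

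The first term is the classical bound, and the second is the cost of learning the weight. The factor $(T-m)/(T-k)$ comes from estimating $\Omega$. When $k=m$, the span of the optimal weight is known, and the classical bound holds uniformly over $\mathcal G$ even if $m$ is proportional to $T$.

### 4.2 Reduction to an Eigenvector Problem

The loss and the ratio in (3) depend only on the direction of $b(\theta)$. They are preserved by changes of basis in $\mathbb R^p$, and by simultaneous rotations of $P$ and the rows of $N$. We may therefore use the *standardized model*

$$N=M+G=\begin{pmatrix}N_1\\N_2\end{pmatrix},\quad M=\begin{pmatrix}M_1\\0\end{pmatrix},\quad P=\begin{pmatrix}I_k&0\\0&0\end{pmatrix},\quad Mb^*=0,\quad\|b^*\|=1.$$

Here $G$ has independent standard normal entries, and $N_2$ has $n=T-k$ rows. Put $S=M^\top M$ and $c=1-\alpha\rho=\lim n/T$.

Define $0\le x_1\le\dots\le x_p\le T/m$ and vectors $v_i$ by

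$$v_i^\top N^\top Nv_j=T\delta_{ij},\qquad v_i^\top N^\top PNv_j=mx_i\delta_{ij}.$$

Then $T\mathcal L(\hat\theta^{\rm N})=\|M\hat b\|^2$, where $\hat b=v_1/\|v_1\|$. Introduce the random measures

$$\pi_0=\frac1m\sum_i\|v_i\|^2\delta_{x_i},\qquad \pi_1=\sum_i(v_i^\top b^*)^2\delta_{x_i}.$$

**Lemma 4** *Every sequence of standardized models satisfying (4) has a subsequence with the following properties.*

*(a) The eigenvalue distribution of $S/m$ converges weakly to a probability measure $\nu$ on $[0,\infty]$.*

*(b) The measures $\pi_0,\pi_1$ converge vaguely in probability to finite nonrandom measures $\bar\pi_0,\bar\pi_1$ on $[0,\infty)$, and $\bar\pi_1\ne0$.*

*(c) Put $f_j(z)=\int(x-z)^{-1}\bar\pi_j(dx)$, $A(\mu)=\int(a+\mu)^{-1}\nu(da)$, and*

$$\omega=\frac1{1+(1-\alpha z)f_0(z)},\qquad u=\frac1{(1-\alpha z)f_1(z)},\qquad q=\rho-1-u.$$

*Then for every $z<0$,*

$$1-\omega=A(u/\omega),\qquad q\,(\omega-\alpha z)=cz. \tag{6}$$

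We prove this in Appendix C. The equations (6) give an upper bound on $x_1$. A Gaussian comparison shows that no direction with large loss can achieve so small a ratio, which yields the next lemma (Appendix D).

**Lemma 5** *Every sequence of standardized models satisfying (4) has*

$$\limsup\ \frac1m\,\mathbb E\|M\hat b\|^2\le\mathcal R(\rho,\alpha).$$

For the lower bound we use environments in which all wrong directions are equally bad, that is, $S=am(I-b^*b^{*\top})$. For this model with $T$ rows, define

$$\Delta_T(a)=\mathbb E\left[\frac{\|N\|^2}{T}\max_i(v_i^\top b^*)^2\right].$$

**Lemma 6** *Under (4), $\Delta_T(a)\to0$ for $a=\mathcal R(\rho,\alpha)$.*

At this signal strength no eigenvector is correlated with the truth. A symmetry argument extends this conclusion from eigenvectors to estimators.

**Lemma 7** *Let $T-k\ge p$. For every $a>0$ and every estimator,*

$$\frac Tm\sup_{\mathcal G}\mathbb E\,\mathcal L(\hat\theta)\ge a\,\{1-\Delta_{T+p}(a)\}.$$

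*For an equivariant estimator, $T+p$ may be replaced by $T+1$.*

Appendices E and F prove these two lemmas. Since $m/(T+1)\to\alpha$ and $m/(T+p)\to\alpha/(1+\alpha)$, they imply parts (b) and (c) of Theorem 3. Part (a) follows from (b) and Lemma 5.

## 5. Learning Algorithms

### 5.1 Normalized gLSTD

The first-order condition for (3) is Equation (2) with $K=P-\hat\lambda I$, where $\hat\lambda$ is the minimum of the ratio. Thus one generalized eigenvalue is all that must be added to gLSTD.

**Algorithm 1** Normalized gLSTD

1. Regress $y_1,\dots,y_T$ on the dictionary, and call the fitted values $\hat y_t$.
2. Find the smallest root $\hat\lambda$ of $\det(N^\top PN-\lambda N^\top N)=0$.
3. Set $w_t=\hat y_t-\hat\lambda y_t$.
4. Return $(\sum_tw_ty_t^\top)^{-1}\sum_tw_tr_t$.

### 5.2 General Noise and Misspecification

When the noise varies between states, a scalar correction need not remove the correlation between a weight and its own TD error. We then delete the diagonal of $P$, and add a small multiple of the residual gradient for stability. Assumptions 3 and 4 are replaced by the following one.

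**Assumption 5** *We have $P_{tt}\le1/2$ for all $t$. For some $L\ge1$, every coordinate of $(N-M)b$ has sub-Gaussian norm at most $L(b^\top\Omega b)^{1/2}$, for every $b\in\mathbb R^p$.*

**Algorithm 2** Jackknife gLSTD with parameter $\eta>0$

1. Set $K=P-\operatorname{diag}(P)+\eta I$.
2. Return a minimizer of $\varepsilon(\theta)^\top K\varepsilon(\theta)$, or zero if there is none.

**Theorem 8** *There is an absolute constant $C_1$ with the following property. Suppose that Assumptions 1, 2 and 5 hold. For $\zeta\ge1$, let*

$$\eta=C_1L^2\,\frac{\sqrt{k(m+\zeta)}+m+\zeta}T,$$

*and suppose that $\eta\le1/(8L^2)$. With probability at least $1-e^{-\zeta}$, the output of Algorithm 2 satisfies*

$$\mathcal B(\hat\theta)+\eta\,\sigma^2(\hat\theta)\le32\inf_\theta\{\mathcal B(\theta)+\eta\,\sigma^2(\theta)\}.$$

Appendix G contains the proof. For a correctly specified value function and fixed $L$ and $\zeta$, the theorem gives $\mathcal B(\hat\theta)=O(\sigma^2(\theta^*)\sqrt{mk}/T)$. This rate is optimal in every dimension, as we show in Appendix H.

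**Theorem 9** *Let $1\le m\le k\le T$. For every estimator there is an element of $\mathcal G$ with $\Omega=I$ such that*

$$\Pr\left\{\mathcal B(\hat\theta)\ge\frac{\sigma^2(\theta^*)\sqrt{mk}}{400\,T}\right\}\ge\frac18.$$

Theorem 8 also applies to a single trajectory of a finite irreducible MRP. Fix integers $n_s\ge2$, and retain the first $n_s$ departures from each state $s$. These are independent by the strong Markov property. With the dictionary of indicators, $k$ is the number of states and $P_{tt}=1/n_{s_t}$. In this case $T=\sum_sn_s$ counts the retained transitions.

## 6. Related Work

Bradtke and Barto (1996) derived LSTD as an instrumental variable estimator, and Chen et al. (2021) examine this connection for modern methods. The weight of Ueno et al. (2011) is the optimal instrument in the sense of Chamberlain (1987). Finite-sample analyses of TD and LSTD include Duan, Wang and Wainwright (2021), Mou et al. (2021) and Perdomo et al. (2022). They use a fixed weight, and their bounds depend on the conditioning of the projected Bellman equation. Brellmann et al. (2023) compute the Bellman error of regularized LSTD with random features in a proportional regime. Their result describes one estimator and is not a minimax bound.

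Methods that learn the Bellman backup go back to Antos et al. (2008). The uniform guarantees that we know of add the complexities of the two function classes (Chen and Jiang, 2019; Dikkala et al., 2020), which gives order $k/T$ here. Those results also cover nonlinear classes, which we do not treat. Duan, Jin and Li (2021) proved a lower bound, growing as the square root of the number of states, for choosing between two candidate value functions. Theorems 8 and 9 determine the joint dependence on $m$ and $k$.

Both of our algorithms have econometric origins. Algorithm 1 is the estimator of Anderson and Rubin (1949). Algorithm 2 combines the jackknife of Angrist et al. (1999) with a correction like that of Fuller (1977), much as Hausman et al. (2012) do. For a fixed number of endogenous regressors, Bekker (1994) and Kolesár (2018) studied variance and efficiency with many instruments. Chao and Swanson (2005) and Mikusheva and Sun (2022) identified the role of $\sqrt k$ in that setting.

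The closest decision-theoretic result is due to Chamberlain (2007). Using a rotation-invariant loss, he proved a finite-sample optimality property of the Anderson–Rubin estimator with one endogenous regressor. Cai and Zhang (2018) found related thresholds, up to constants, for estimating singular subspaces. To our knowledge, the value (5), and its optimality over all spectra when $m$ grows, are new.

Several of our techniques are borrowed. Lemma 4 is a version for matrix pencils of the equation of Dozier and Silverstein (2007), proved by the method described in Pastur and Shcherbina (2011). Lemma 5 uses Gordon's inequality in the manner of Thrampoulidis et al. (2015). Lemma 6 concerns a transition of the type found by Baik et al. (2005). Lemma 7 builds on the principle that invariant estimators share the sample eigenvectors (Bun et al., 2017).

## 7. Discussion and Future Work

The exact constant is proved for Gaussian noise with a common covariance and for the loss (1). For general noise, and for the unnormalized Bellman error, we obtain the rate only. Both losses are averaged over the sampled states.

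If $\alpha>0$ and $\rho>1$, a gap remains between parts (a) and (c) of Theorem 3. We do not know whether an estimator that depends on the choice of basis can improve on (5) in this case.

The lower bounds range over all dynamics at the sampled states. They do not exclude a better rate for stationary on-policy data with a fixed discount factor, where the dynamics are constrained. Finding the exact risk in that setting, and attaining (5) by an online update, are natural next questions.

## 8. Conclusions

Learning the optimal weight of generalized TD learning has a cost that pointwise asymptotics do not show. For Gaussian transitions with $k\asymp m\to\infty$ and $m=o(T)$, it raises the minimax risk from $m/T$ to $(m+\sqrt{m(k-m)})/T$, and a normalized form of gLSTD attains this value. The rate $\sqrt{mk}/T$ persists under state-dependent sub-Gaussian noise and misspecification.

## Appendix A. Probabilistic Tools

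Matrix norms are operator norms unless marked $F$ for the Frobenius norm.

**(A1)** Let $G$ be an $l\times p$ standard Gaussian matrix with $l\ge p$. Each of the events $\|G\|>\sqrt l+\sqrt p+t$ and $s_{\min}(G)<\sqrt l-\sqrt p-t$ has probability at most $e^{-t^2/2}$ (Davidson and Szarek, 2001). For $l\ge p+4$ and $t\ge1$,

$$\Pr\left\{s_{\min}(G)^{-1}\ge\frac{e\sqrt l}{l-p+1}\,t\right\}\le t^{-(l-p+1)}$$

(Halko et al., 2011, Proposition 10.4). Hence, under (4), every fixed moment of $T\|(N_2^\top N_2)^{-1}\|$ is bounded for large $m$.

**(A2)** For a standard Gaussian array $G$ and a function $F$ in its Sobolev space $W^{1,2}$, we have $\mathbb E[G_{ij}F]=\mathbb E[\partial_{ij}F]$ and $\operatorname{Var}F\le\mathbb E\|\nabla F\|_F^2$.

**(A3)** (Gordon, 1985.) Let $X_{ij}$ and $Y_{ij}$ be centered Gaussian arrays. Suppose that $\mathbb EX_{ij}X_{i'j'}\ge\mathbb EY_{ij}Y_{i'j'}$ for all indices, with equality whenever $i=i'$. For any constants $c_{ij}$, the variable $\min_i\max_j(X_{ij}+c_{ij})$ stochastically dominates $\min_i\max_j(Y_{ij}+c_{ij})$. The same holds for continuous processes on compact index sets.

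**(A4)** (Vershynin, 2018, Chapters 2, 4 and 6.) Let $\xi$ have independent centered coordinates with sub-Gaussian norms at most $L$. For a fixed vector $d$ and matrix $K$, each of

$$|d^\top\xi|\le CL\|d\|\sqrt v,\qquad |\xi^\top K\xi-\mathbb E\xi^\top K\xi|\le CL^2(\|K\|_F\sqrt v+\|K\|v)$$

holds with probability at least $1-2e^{-v}$. The unit sphere of $\mathbb R^p$ has a $1/4$-net of size at most $9^p$. The norm of a quadratic or bilinear form is at most twice its maximum modulus on such nets.

## Appendix B. Proofs of Lemmas 1 and 2

**Proof of Lemma 1** Write $b=b(\theta)$, $d=Mb$ and $\sigma^2=b^\top\Omega b$. If $\mathbb E_{F'}Nb=0$, the variational formula for relative entropy gives

$$\mathrm{KL}(F'\|F)\ge-\log\mathbb E_F\exp(-d^\top Nb/\sigma^2)=\frac{\|d\|^2}{2\sigma^2}.$$

Equality holds for the pair $(M-d\,b^\top\Omega/\sigma^2,\ \Omega)$, which belongs to $\mathcal G$. ∎

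For Lemma 2 and Theorem 9 we use the following elements of $\mathcal G$. Rotate the rows so that $P=\operatorname{diag}(I_k,0)$. Take $\Omega=I$, and let the first $k$ rows of $N$ be $(Y,-r)$, where

$$Y=W+Z,\qquad r=W\theta^*+\xi. \tag{7}$$

Here $W$ is a $k\times m$ matrix, and $Z,\xi$ are independent standard Gaussian arrays. The other rows are pure noise. Then

$$T\mathcal B(\theta)=\|W(\theta-\theta^*)\|^2,\qquad\sigma^2(\theta)=1+\|\theta\|^2.$$

**Proof of Lemma 2** Choose $W^\top W=kI$ and $\|\theta^*\|=1$. The error $h=\hat\theta-\theta^*$ solves $Y^\top Yh=-Y^\top(Z\theta^*-\xi)$. Taking the inner product with $\theta^*$ gives

$$\|Y\|^2\|h\|\ge(W\theta^*+Z\theta^*)^\top(Z\theta^*-\xi)=k+O_p(\sqrt k).$$

By (A1), $\|Y\|\le3\sqrt k+O_p(1)$. Hence $\|h\|\ge1/10$ with probability tending to one. On this event, $T\mathcal B(\hat\theta)/\sigma^2(\theta^*)\ge k/200$ and

$$T\mathcal L(\hat\theta)\ge\frac{k\|h\|^2}{1+(1+\|h\|)^2}\ge\frac k{221}.\qquad∎$$

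## Appendix C. Proof of Lemma 4

**Proof** Since $\sum_iv_iv_i^\top=T(N^\top N)^{-1}$, the masses of $\pi_0$ and $\pi_1$ have bounded moments by (A1). By compactness, pass to a subsequence on which (a) holds and $\mathbb E\pi_j$ converges vaguely to some $\bar\pi_j$.

Fix $z<0$ and put

$$\kappa_0=-zm/T,\qquad\kappa=1+\kappa_0,\qquad K=P+\kappa_0I,\qquad R=(N^\top KN)^{-1}.$$

Then $mR=\sum_iv_iv_i^\top/(x_i-z)$. Thus $\operatorname{tr}R$ and $m\,b^{*\top}Rb^*$ are the Stieltjes transforms of $\pi_0$ and $\pi_1$ at $z$.

*Concentration.* We have $N^\top KN\succeq\kappa_0N_2^\top N_2$ and $\|KNR\|^2\le\kappa\|R\|$. Therefore

$$\|R\|=O(m^{-1}),\qquad\|KNR\|=O(m^{-1/2})$$

in every fixed $L^j$ norm, uniformly in $M$. These bounds also justify the uses of (A2) below: add $\epsilon I$ to $N^\top KN$ and let $\epsilon\downarrow0$.

Let $\Pi=K^{1/2}NRN^\top K^{1/2}$, which is an orthogonal projection of rank $p$, and let $\tau=\operatorname{tr}K(I-\Pi)$. Then $(T-p)\kappa_0\le\tau\le\operatorname{tr}K$, so $\tau$ is bounded above and below by positive multiples of $m$.

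The gradients of $\operatorname{tr}R$, $b^{*\top}Rb^*$ and $\tau$ with respect to $N$ are

$$-2KNR^2,\qquad-2KNRb^*b^{*\top}R,\qquad-2K^{1/2}(I-\Pi)K^{3/2}NR.$$

By (A2), the three variances are $O(m^{-2})$, $O(m^{-3})$ and $O(1)$. Hence the two Stieltjes transforms converge in probability to $f_0(z)$ and $f_1(z)$. The functions $(x-z)^{-1}$ with $z<0$ span a dense subspace of $C_0[0,\infty)$. This proves the convergence in (b).

*The mean resolvent.* Let $e_i$ denote coordinate vectors. Since

$$\partial_{ij}R=-R(e_je_i^\top KN+N^\top Ke_ie_j^\top)R,$$

integration by parts gives

$$\mathbb E[GR]=-\mathbb E[(\operatorname{tr}R)KNR+KNR^2],$$

$$\mathbb E[G^\top KNR]=\mathbb E[\tau R-(KNR)^\top KNR].$$

Put $\delta=\mathbb E\operatorname{tr}R$, $\omega_m=1/(1+\kappa\delta)$ and $u_m=\mathbb E\tau/(\kappa m)$. The last two numbers are bounded above and bounded away from zero. The first identity and the variance bound give, in operator norm,

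$$(I+\delta K)\,\mathbb E[NR]=M\,\mathbb ER+O(m^{-3/2}).$$

Insert this and the second identity into $I=M^\top K\,\mathbb E[NR]+\mathbb E[G^\top KNR]$. Because $KM=\kappa M$, we obtain

$$I=\kappa(\omega_mS+mu_mI)\,\mathbb ER+M^\top O(m^{-3/2})+O(m^{-1}).$$

The norm of $(\omega_mS+mu_mI)^{-1}M^\top$ is $O(m^{-1/2})$, uniformly in $M$. Therefore

$$\mathbb ER=\kappa^{-1}(\omega_mS+mu_mI)^{-1}+O(m^{-2}). \tag{8}$$

Evaluate (8) at $b^*$, where $Sb^*=0$. This shows that $f_1(z)>0$ and $u_m\to u$. Also $\omega_m\to\omega$ by definition. Taking the trace of (8) and multiplying by $\kappa\omega_m$ gives the first equation in (6).

*The second equation.* Put $t_j=\operatorname{tr}(N_jRN_j^\top)$. From $\kappa t_1+\kappa_0t_2=p$ we get

$$\tau=\kappa k+\kappa_0n-\kappa^2t_1-\kappa_0^2t_2=\kappa(k-p)+\kappa_0(n+t_2).$$

Integration by parts in $N_2$ gives

$$\mathbb Et_2=\mathbb E\big[(n-\kappa_0t_2)\operatorname{tr}R-\kappa_0\|N_2R\|_F^2\big].$$

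Here $\kappa_0t_2\le p$ and $\kappa_0\|N_2R\|_F^2\le\operatorname{tr}R$. It follows that $(1+\kappa_0\delta)\mathbb Et_2=n\delta+O(1)$. Substituting, and using $\kappa\omega_m(1+\kappa_0\delta)=\omega_m+\kappa_0$, we find

$$u_m=\frac{k-p}m+\frac{\kappa_0n}{m(\omega_m+\kappa_0)}+O(m^{-1}).$$

Since $\kappa_0n/m\to-cz$ and $\kappa_0\to-\alpha z$, the limit is the second equation in (6). ∎

## Appendix D. Proof of Lemma 5

**Proof** The unit vector $\hat b$ minimizes $\|N_1b\|/\|N_2b\|$. Comparing it with $b^*$, and writing $G_1=N_1-M_1$, we have

$$\|M\hat b\|\le\|G_1\|+\|N_2\|\,\frac{\|G_1b^*\|}{\|N_2b^*\|}.$$

By (A1), $\|M\hat b\|^2/m$ is uniformly integrable. It is therefore enough to prove the following. If $y>0$ and $\Pr\{\|M\hat b\|^2\ge ym\}$ is bounded away from zero along a subsequence, then $y\le\mathcal R(\rho,\alpha)$.

Pass to a further subsequence as in Lemma 4. Let $x_*$ be the smallest point in the support of $\bar\pi_0+\bar\pi_1$. Then $\alpha x_*\le1$, and vague convergence gives

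$$\Pr\{x_1\le x\}\to1\qquad\text{for every }x>x_*. \tag{9}$$

*Step 1: a comparison inequality.* For $\mu>0$ and $0\le t<1$, put

$$A_t=\frac{A(\mu)}{1-t},\qquad q_t=\rho-(1-t)\mu-\frac{1-\mu A(\mu)}{1-t}+ty.$$

We claim that

$$\frac{(1-A_t)\,q_t}{c+\alpha q_t}\le x_*\qquad\text{whenever }q_t>0. \tag{10}$$

Suppose not, and choose $x$ strictly between the two sides. Then

$$q_t(1-\alpha x-A_t)>cx>0. \tag{11}$$

Put $\ell=xm/(T-xm)$, so that $1+\ell\to1/(1-\alpha x)$ and $\ell n/m\to cx/(1-\alpha x)$. Define

$$\mathcal S=\{b:\|b\|=1,\ \|Mb\|^2\ge ym\},\qquad \Phi=\min_{b\in\mathcal S}\big(\|N_1b\|-\sqrt\ell\,\|N_2b\|\big).$$

If $x_1\le x$ and $\hat b\in\mathcal S$, then $\Phi\le0$. By (9), $\Pr\{\Phi\le0\}$ is bounded away from zero.

For unit vectors $a_1\in\mathbb R^k$ and $a_2\in\mathbb R^n$, let $w=(a_1,-\sqrt\ell\,a_2)$. Take independent standard Gaussian variables $g_0\in\mathbb R$, $g=(g_1,g_2)\in\mathbb R^{k+n}$ and $h\in\mathbb R^p$. Compare

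$$X=w^\top Gb+\sqrt{1+\ell}\,g_0\qquad\text{with}\qquad Y=w^\top g+\sqrt{1+\ell}\,h^\top b.$$

The difference of their covariances is $(1+\ell-w^\top w')(1-b^\top b')$. It is nonnegative, and it vanishes when $b=b'$. Add $a_1^\top M_1b$ to both processes, maximize over $a_1$, and minimize over $(b,a_2)$. By (A3), $\Phi+\sqrt{1+\ell}\,g_0$ stochastically dominates

$$\Psi=\min_{b\in\mathcal S}\big(\|M_1b+g_1\|+\sqrt{1+\ell}\,h^\top b\big)-\sqrt\ell\,\|g_2\|.$$

Let $D=(1-t)(S+\mu mI)$, $b_0=-D^{-1}M_1^\top g_1$ and $\varrho=\|D^{1/2}(b-b_0)\|$. For $b\in\mathcal S$, completing the square gives

$$\|M_1b+g_1\|^2\ge\varrho^2+\|g_1\|^2-g_1^\top M_1D^{-1}M_1^\top g_1-(1-t)\mu m+tym.$$

The matrix $M_1D^{-1}M_1^\top$ has bounded norm, and its trace divided by $m$ tends to $(1-\mu A(\mu))/(1-t)$. Hence the right side is $\varrho^2+m(q_t+o_p(1))$, with an error that does not depend on $b$.

Moreover, $h^\top D^{-1}h\to A_t$ in probability. The vector $b_0$ is independent of $h$ and has norm $O_p(1)$. By the Cauchy–Schwarz inequality,

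$$h^\top b\ge-\varrho\sqrt{A_t+o_p(1)}-O_p(1).$$

For $0\le v<1$ and $w_0>0$, the minimum of $\sqrt{\varrho^2+w_0}-\varrho\sqrt v$ over $\varrho\ge0$ is $\sqrt{w_0(1-v)}$. Consequently,

$$\frac\Psi{\sqrt m}\ge\frac{\sqrt{q_t(1-\alpha x-A_t)}-\sqrt{cx}}{\sqrt{1-\alpha x}}-o_p(1).$$

The constant on the right is positive by (11). Thus $\Pr\{\Phi>0\}\to1$, a contradiction. This proves (10).

*Step 2: the case $x_*=0$.* Fix $t\in(0,1)$. By (10), $q_t\le0$ whenever $A(\mu)<1-t$. Let $\mu$ decrease to the infimum of this set. Either $\mu\to0$ or $A(\mu)\to1-t$. In both cases, $\mu\{A(\mu)/(1-t)-(1-t)\}$ has a nonnegative limit. Hence $\rho+ty\le1/(1-t)$. Since $\rho\ge1$, this gives $y\le1/(1-t)$. Letting $t\downarrow0$, we obtain $y\le1$.

*Step 3: the case $x_*>0$.* On $(-\infty,x_*)$, the functions $\omega(z)$ and $u(z)$ are positive and analytic. The function $A$ is analytic on $(0,\infty)$. Therefore (6) holds on all of $(-\infty,x_*)$.

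The function $\omega-\alpha z$ is positive at zero, and by (6) it cannot vanish on $(0,x_*)$. On that interval we thus have $cz\le q<\rho-1$ and $\omega\ge cz/(\rho-1)$. In particular, $u/\omega$ stays bounded as $z\uparrow x_*$.

Let $\mu_*\ge0$ be a limit point of $u/\omega$. Extend $A$ to zero by monotone convergence. From now on write

$$A=A(\mu_*),\qquad\omega=1-A,\qquad q=\rho-1-\mu_*\omega.$$

Passing to the limit in (6) gives $\omega>0$, $0<q\le\rho-1$ and

$$x_*=\frac{\omega q}{c+\alpha q}.$$

Thus (10) is an equality at $(\mu,t)=(\mu_*,0)$. If $\mu_*=0$, the inequality extends to $\mu=0$ by continuity. The right derivatives of the logarithm of its left side at $(\mu_*,0)$ must therefore be nonpositive.

Put

$$\Gamma=\frac{q(c+\alpha q)}c,\qquad B=\int\frac{\nu(da)}{(a+\mu_*)^2}.$$

Then $B\ge A^2$ by Jensen's inequality, and the derivative of $\log\{q/(c+\alpha q)\}$ with respect to $q$ is $1/\Gamma$.

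Differentiating in $\mu$ gives $B/\omega\le(\omega+\mu_*B)/\Gamma$. If $\mu_*=0$, the term $\mu_*B$ is absent, and the same computation shows that $B$ is finite. Hence

$$B(\Gamma-\mu_*\omega)\le\omega^2. \tag{12}$$

Differentiating in $t$ gives $(y+\mu_*-1+\mu_*A)/\Gamma\le A/\omega$, that is,

$$y\le1-\mu_*+\frac A\omega(\Gamma-\mu_*\omega). \tag{13}$$

If $\Gamma\le\mu_*\omega$, then $y\le1$. Otherwise, (12) and $A\le\sqrt B$ bound the last term of (13) by $\sqrt{\Gamma-\mu_*\omega}$. In either case $y\le1+\sqrt\Gamma$. Finally, $q\le\rho-1$ implies $\Gamma\le(\rho-1)(1-\alpha)/c$, so $y\le\mathcal R(\rho,\alpha)$. ∎

## Appendix E. Proof of Lemma 6

**Proof** By (A1), the variables inside the expectation defining $\Delta_T(a)$ are uniformly integrable. Also, with probability tending to one, all $x_i$ lie in a fixed compact interval on which $1-\alpha x>0$. This follows from

$$x_i\le\frac Tm\,\frac{\|N_1\|^2}{s_{\min}(N_2)^2},\qquad1-\frac mTx_i\ge\frac{s_{\min}(N_2)^2}{\|N\|^2}.$$

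It suffices to show that every limit $\bar\pi_1$ in Lemma 4 has no atoms. The largest atom of $\pi_1$ then tends to zero in probability.

Here $\nu=\delta_a$, so (6) becomes

$$(1-\omega)(a\omega+u)=\omega,\qquad z(c+\alpha q)=\omega q,\qquad q=\rho-1-u. \tag{14}$$

These identities extend by analytic continuation to the upper half-plane. Suppose that $\bar\pi_1$ has an atom at $x_0$, and let $z$ tend to $x_0$ vertically. Then $(x_0-z)f_1(z)$ tends to the mass of the atom. Since $1-\alpha x_0>0$,

$$\frac{u(z)}{z-x_0}\ \text{ tends to a finite nonzero limit.} \tag{15}$$

In particular $u\to0$. The first equation of (14) shows that, along a subsequence, $\omega\to0$ or $\omega\to1-1/a$.

Suppose that $\rho=1$. Then $a=1$, so $\omega\to0$. The second equation reads $z(c-\alpha u)=-\omega u$. Thus $x_0=0$ and $z=o(u)$, contrary to (15).

Suppose that $\rho>1$. For real $z<0$, Equation (6) gives $q<0$, and hence $f_1(z)<1/(\rho-1)$. So there is no atom at zero. This excludes $\omega\to0$, which would force $x_0=0$ in (14).

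The remaining possibility is $\omega\to1-1/a$. This is a simple root of the first equation of (14) at $u=0$, and so

$$\omega=1-\frac1a+\frac u{a(a-1)}+O(u^2).$$

The second equation now expresses $z$ as an analytic function of $u$ near zero, with

$$\frac{d\log z}{du}\bigg|_{u=0}=\frac1{(a-1)^2}-\frac c{(\rho-1)(1-\alpha)}.$$

This vanishes because $a=\mathcal R(\rho,\alpha)$. Hence $z-x_0=O(u^2)$, again contrary to (15). ∎

## Appendix F. Proof of Lemma 7

**Proof** We bound the worst-case risk from below by an average.

*The prior.* Let $M_0$ be the mean of a standardized model with $M_0^\top M_0=am(I-b^*b^{*\top})$, with its first $k$ rows rotated by a uniformly random orthogonal matrix. Let $N_0=M_0+G$. Draw an independent $p\times p$ standard Gaussian matrix $C$, and give the estimator the data $N=N_0C^{-1}$.

Conditionally on $(M_0,C)$, this is almost surely an element of $\mathcal G$, because the null vector $Cb^*$ has a nonzero last coordinate. With $\tilde b=C^{-1}b(\hat\theta)$,

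$$\frac Tm\mathcal L(\hat\theta)=a\left\{1-\frac{(\tilde b^\top b^*)^2}{\|\tilde b\|^2}\right\}. \tag{16}$$

*The basis as additional observations.* For a general estimator, form $\tilde N$ by appending the $p$ rows of $C$ to $N_0$. For an equivariant estimator, append only the last row of $C$. In both cases $\tilde N$ is a standardized model, with $T'=T+p$ or $T'=T+1$ rows. Extend $P$ by zeros, and let $\mathcal V$ be the column space of $\tilde N$.

We claim that $d=\tilde N\tilde b$ is a function of $\mathcal V$. In the general case,

$$\tilde NC^{-1}=\begin{pmatrix}N\\I_p\end{pmatrix}.$$

Its column space determines $N$, and hence determines $d$. In the equivariant case,

$$\tilde NC^{-1}=\begin{pmatrix}N\\e_p^\top\end{pmatrix}.$$

Its column space determines $N$ up to right multiplication by an invertible matrix with last row $e_p^\top$. By equivariance, this determines $d=(\varepsilon(\hat\theta)^\top,1)^\top$.

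*Sign symmetry.* Let $\mathcal O$ be the group of orthogonal matrices that commute with $P$. The law of $\tilde N$ is invariant under left multiplication by $\mathcal O$. Since $\mathcal O$ is compact, the conditional law of $\tilde N$ given $\mathcal V$ is invariant under the stabilizer of $\mathcal V$. To see this, multiply $\tilde N$ by an independent Haar element $U$. Given $\tilde N$ and $U\mathcal V$, the matrix $U$ is uniform on a coset of the stabilizer.

As a measurable function of $\mathcal V$, choose an orthonormal basis $\psi_1,\dots,\psi_p$ of $\mathcal V$ that diagonalizes the quadratic form $P$. The subspaces

$$\operatorname{span}\{P\psi_i,\ (I-P)\psi_i\}$$

are mutually orthogonal and invariant under $P$. Negating the $i$th subspace, and fixing its orthogonal complement, is therefore an element of $\mathcal O$. It sends $\psi_i$ to $-\psi_i$ and fixes every other $\psi_j$, so it stabilizes $\mathcal V$.

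Let $\chi=\tilde N(\tilde N^\top\tilde N)^{-1}b^*$, which lies in $\mathcal V$. Then $\tilde b^\top b^*=d^\top\chi$ and $\|d\|\le\|\tilde N\|\,\|\tilde b\|$. The sign changes just described preserve $d$ and $\|\tilde N\|$, and they change the signs of the numbers $\psi_i^\top\chi$ one at a time. Averaging over them removes the cross terms, and gives

$$\mathbb E\frac{(\tilde b^\top b^*)^2}{\|\tilde b\|^2}\le\mathbb E\left[\|\tilde N\|^2\sum_i\frac{(\psi_i^\top d)^2}{\|d\|^2}(\psi_i^\top\chi)^2\right]\le\mathbb E\left[\|\tilde N\|^2\max_i(\psi_i^\top\chi)^2\right].$$

The generalized eigenvectors of $\tilde N$ are given by $\tilde Nv_i=\sqrt{T'}\,\psi_i$. Thus $\psi_i^\top\chi=v_i^\top b^*/\sqrt{T'}$, and the right side is $\Delta_{T'}(a)$. Equation (16) completes the proof. ∎

## Appendix G. Proof of Theorem 8

**Proof** Put $K_0=P-\operatorname{diag}(P)$ and $v=m+\zeta$. Then $\|K_0\|\le1$ and $\|K_0\|_F^2\le k$. For $b\in\mathbb R^p$, write $d=Mb$, $\xi=(N-M)b$ and $\sigma^2=b^\top\Omega b$. Since $Pd=d$ and $P_{tt}\le1/2$,

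$$\tfrac12\|d\|^2\le d^\top K_0d\le\|d\|^2.$$

Also $\mathbb E\xi^\top K_0\xi=0$ and $\mathbb E\|\xi\|^2=T\sigma^2$.

The vector $\xi$ vanishes almost surely on $\ker\Omega$. Apply (A4) on a net of the unit sphere of $\mathbb R^p/\ker\Omega$ in the norm $\sigma$, and on a net of the unit sphere of the column space of $M$. Both spaces have dimension at most $p$. With probability at least $1-e^{-\zeta}$, simultaneously for all $b$,

$$|\xi^\top K_0\xi|\le CL^2(\sqrt{kv}+v)\sigma^2,\qquad|d^\top K_0\xi|\le CL\sqrt v\,\|d\|\sigma,$$

$$\big|\|\xi\|^2-T\sigma^2\big|\le CL^2(\sqrt{Tv}+v)\sigma^2.$$

The condition on $\eta$ implies $v/T\le1/(8C_1L^4)$. For $C_1$ large enough, the three bounds therefore give

$$2|d^\top K_0\xi|+|\xi^\top K_0\xi|\le\tfrac14\|d\|^2+\tfrac18\eta T\sigma^2,\qquad\tfrac12T\sigma^2\le\|\xi\|^2\le\tfrac32T\sigma^2.$$

The second of these implies

$$\tfrac14T\sigma^2-\|d\|^2\le\|d+\xi\|^2\le3T\sigma^2+2\|d\|^2.$$

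Since $K=K_0+\eta I$ and $\eta\le1/8$, we conclude that

$$\tfrac18\big(\|d\|^2+\eta T\sigma^2\big)\le(Nb)^\top K(Nb)\le4\big(\|d\|^2+\eta T\sigma^2\big)$$

for all $b$. The objective of Algorithm 2 is thus a nonnegative quadratic function, and it attains its minimum. Apply the left inequality at $b(\hat\theta)$ and the right inequality at an arbitrary $b(\theta)$. ∎

## Appendix H. Proof of Theorem 9

**Proof** We apply Assouad's method to the model (7). Draw $\theta^*$ uniformly from $\{\pm1/(2\sqrt m)\}^m$, so that $\sigma^2(\theta^*)=5/4$. Choose $W$ independently, as follows.

If $k<100m$, fix $W$ with $W^\top W=mI$. The data distributions at two neighboring vertices then have relative entropy $1/2$.

If $k\ge100m$, give $W$ independent $\mathcal N(0,v)$ entries, where $v=\sqrt{m/k}$. The law of $Y$ does not depend on $\theta^*$. With $\beta=v/(1+v)$, the conditional law of $r$ given $Y$ and $\theta^*$ is $\mathcal N(\beta Y\theta^*,(1+\beta/4)I)$. After averaging over $W$, the relative entropy between neighbors is

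$$\frac{k\beta^2(1+v)}{2m(1+\beta/4)}\le\frac{kv^2}{2m}=\frac12.$$

In both cases, Pinsker's inequality bounds the total variation distance between neighbors by $1/2$. Let $H$ be the fraction of coordinates at which $\hat\theta$ fails to have the sign of $\theta^*$. Then $\mathbb EH\ge1/4$, and so $\Pr\{H\ge1/8\}\ge1/7$. On this event, $\|\hat\theta-\theta^*\|^2\ge1/32$.

In the first case this gives $T\mathcal B(\hat\theta)\ge m/32\ge\sqrt{mk}/320$. In the second case, (A1) gives $s_{\min}(W)^2\ge kv/4$ except with probability $e^{-8}$. Hence $T\mathcal B(\hat\theta)\ge\sqrt{mk}/128$ with probability at least $1/7-e^{-8}>1/8$.

These probabilities are averages over $(W,\theta^*)$, so some fixed pair has the stated property. ∎
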